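\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Threshold Scheduling of Heterogeneous Gaussian Users:\\ An Elementary Proof of the Asymptotic Capacity Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kampeas, Cohen and Gurewitz used a point-process approximation to derive the expected capacity of distributed threshold scheduling among many independent, non-identical Gaussian users. In this work, we obtain their formula by completing a square in the Gaussian density. The proof takes about a page, uses no limit theorem, and gives explicit error bounds.

For bounded variances and bounded load, our only assumption is that the total exceedance rate in the formula is asymptotic to the true one. We then obtain the probability of a utilized slot up to a factor $1+o(1)$, and the mean capacity of such a slot with the additive error originally claimed. The original statement leaves both the assumption and the factor implicit, and we show that it is false if either is omitted.
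\end{abstract}

\section{Introduction}
Consider $K$ users who share a slotted channel with no scheduler. In each slot, a user transmits if its current capacity is above a common threshold $u$, and data gets through only if exactly one user transmits. For MIMO links, the capacity of user $i$ is commonly modeled as Gaussian, with a mean $\mu_i$ and a variance $\sigma_i^2$ which depend on its location. The task is to compute the expected capacity $C_{av}^{nu}(u)$ of this non-uniform system when $K$ is large.

The main theorem of Kampeas, Cohen and Gurewitz \cite[Theorem~3]{KCG} states that
\begin{equation}\label{eq:KCG}
C_{av}^{nu}(u)=\frac{\Lambda_T}{K}e^{-\Lambda_T/K}\sum_{i=1}^K\frac{\Lambda_i}{\Lambda_T}\bigl(u+\sigma_ia_K+o(a_K)\bigr),
\end{equation}
where
\[
\Lambda_i=\exp\left\{-\frac{u-(\sigma_ib_K+\mu_i)}{\sigma_ia_K}\right\},\qquad \Lambda_T=\sum_{i=1}^K\Lambda_i
\]
are interpreted as the individual and total exceedance rates per $K$ slots, and
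\[
a_K=(2\log K)^{-1/2},\qquad b_K=(2\log K)^{1/2}-\frac{\log\log K+\log4\pi}{2(2\log K)^{1/2}}.
\]
The factor before the sum stands for the probability that a slot is utilized. The sum stands for the mean capacity of a utilized slot. In this work, we derive both by a direct computation on a single slot.

\subsection{Related Work}
Scheduling users according to their channel state goes back to Knopp and Humblet \cite{KH}. Qin and Berry \cite{QB} analyzed a distributed threshold rule, and showed that with identical users one should let about one user pass the threshold per slot.

In \cite{KCG}, the authors treated non-identical users. They start from the extreme value theorem and the Gaussian normalizing constants, pass to the Poisson limit of the exceedance process, and deduce a generalized Pareto law for the excess. They then build one such process per user over many slots, superpose these processes, and restrict the result to one slot. This is the only derivation of \eqref{eq:KCG} we know of. Our numbering and comments refer to the arXiv text. The abstract of the journal version \cite{KCGj} describes the same method, but we have not examined its full text. Point processes were later applied to linear receivers \cite{KCG2} and to channels with memory \cite{SCG}.

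Our ingredients are classical. The product formula for the success probability of unequal users is standard for slotted ALOHA \cite{Abr}, and comparing it with an exponential is an elementary case of Poisson approximation \cite{LeCam}. Writing a Gaussian tail as an exponential density times a Gaussian correction is the basis of Robert's rejection sampler \cite[Lemma~2.2]{Rob}, which improves on a method of Marsaglia \cite{Mar}. The slow convergence of Gaussian extremes, which lies behind Section~\ref{sec:factor}, is also well known \cite{Hall,LLR,GJU}. No result of these works is assumed in our proofs.

\subsection{Main Contribution}
We observe that $\Lambda_i/K$ is \emph{exactly} the mass above $u$ of an exponential envelope of the $i$-th user's density, and that $u+\sigma_ia_K$ is \emph{exactly} the mean of that mass. One identity thus supplies both the exceedance probabilities and the mean excess, and independence does the rest. Extreme value theory, point processes, Pareto limits and the auxiliary slots all drop out. Even the asymptotics of the Gaussian tail are not needed.

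The meaning of \eqref{eq:KCG} requires two comments, since as a strict equality for all populations and thresholds it is false.

First, in \cite{KCG} the utilization probability is replaced by its Poisson limit (see the proof of Claim~3 there). We write the resulting factor $1+o(1)$ explicitly, and prove the sum separately, with its full $o(a_K)$ precision. The factor is needed even for identical users. For the regular populations defined in Section~\ref{sec:pop}, we determine exactly when it can be omitted. In particular, it can be omitted for them when $\Lambda_T/K=1$.

Second, \cite{KCG} states no condition on the population, but applies a fixed-level limit theorem to each user, which corresponds to bounded $|\log\Lambda_i|$. Our condition is weaker, and allows arbitrarily weak users. For bounded $\Lambda_T/K$, it is equivalent to $\Lambda_T$ being asymptotically the total exceedance rate, as the original statement says it is. For $\Lambda_T/K\le1$, it is also necessary for the claimed utilization probability.

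Section~\ref{sec:prelim} sets the notation. Section~\ref{sec:main} contains the theorem and its entire proof. Section~\ref{sec:range}, on which that proof does not depend, justifies the two comments above. Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}
Let $K\ge2$ and $u>0$. The capacities in a slot are independent random variables $\bC_i\sim N(\mu_i,\sigma_i^2)$, with $\sigma_i>0$. All parameters may depend on $K$, and limits are taken as $K\to\infty$. A subscript ``max'' denotes a maximum over the users.

Let $A_i$ be the event that user $i$ alone exceeds $u$, so $U=\bigcup_iA_i$ is the event that the slot is utilized. The delivered capacity is $\bC=\sum_i\bC_i1_{A_i}$, and
\[
C_{av}^{nu}(u)=E[\bC]=\Pr(U)\,E[\bC\mid U].
\]
We write $E[\,\cdot\,;A]$ for an expectation restricted to the event $A$, and set
\[
p_i=\Pr(\bC_i>u),\qquad \lambda_i=\frac{\Lambda_i}{K},\qquad \lambda=\frac{\Lambda_T}{K},\qquad w_i=\frac{\Lambda_i}{\Lambda_T}.
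\]
We call $\lambda$ the \emph{load}. Further, let
\[
s=\sqrt{2\log K},\qquad a=a_K=\frac1s,\qquad z_i=\frac{u-\mu_i}{\sigma_i},\qquad d_i=z_i-s.
\]
In this notation $b_K=s-a\log(s\sqrt{2\pi})$, so the definition of $\Lambda_i$ reads
\begin{equation}\label{eq:d}
\Lambda_i=\frac{e^{-sd_i}}{s\sqrt{2\pi}},\qquad\text{that is,}\qquad d_i=-a\log\bigl(\Lambda_is\sqrt{2\pi}\bigr).
\end{equation}
Errors will be measured by the explicit quantities
\[
\eps_i=\min\{1,\;d_i^2+6a^2\},\qquad \eps=\sum_{i=1}^Kw_i\eps_i.
\]

\section{Heterogeneous Users}\label{sec:main}
We can now state the capacity formula, together with its error bounds.

\begin{theorem}\label{thm:main}
Let $\eta=(1+2\eps)e^{\lambda\eps}-1$. Then
\begin{equation}\label{eq:prob}
\left|\frac{\Pr(U)}{\lambda e^{-\lambda}}-1\right|\le\eta,
\end{equation}
and, if $\eta<1$,
\begin{equation}\label{eq:mean}
\left|E[\bC\mid U]-\sum_{i=1}^Kw_i(u+\sigma_ia_K)\right|\le\frac{2\eta}{1-\eta}\,\sigma_{\max}a_K.
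\end{equation}
In particular, if $\sigma_{\max}=O(1)$ and $(1+\lambda)\eps\to0$, then $C_{av}^{nu}(u)$ is the product of
\[
\Pr(U)=\frac{\Lambda_T}{K}e^{-\Lambda_T/K}\bigl(1+o(1)\bigr)
\quad\text{and}\quad
E[\bC\mid U]=\sum_{i=1}^K\frac{\Lambda_i}{\Lambda_T}\bigl(u+\sigma_ia_K+o(a_K)\bigr).
\]
\end{theorem}

Note that when the $|\log\Lambda_i|$ are uniformly bounded, $\lambda$ is bounded and \eqref{eq:d} gives $\max_i|d_i|\to0$. Hence, $(1+\lambda)\eps\to0$ holds automatically in that regime.

The proof rests on two claims. The first concerns the transmitting user, and the second concerns the silent ones. Let $\by_i=(\bC_i-u)/(\sigma_ia)$ be the normalized excess of user $i$.

\begin{claim}\label{cl:one}
For $k=0,1$,
\[
(1-\eps_i)\lambda_i\le E[\by_i^k;\by_i>0]\le\lambda_i.
\]
In particular, $(1-\eps_i)\lambda_i\le p_i\le\lambda_i$.
\end{claim}

\begin{proof}
Since $e^{-s^2/2}=1/K$ and $sa=1$, expanding the square and using \eqref{eq:d} shows that the density of $\by_i$ is
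\begin{equation}\label{eq:key}
\frac{a}{\sqrt{2\pi}}\,e^{-(s+d_i+ay)^2/2}=\lambda_i\,e^{-y}\,e^{-(d_i+ay)^2/2}.
\end{equation}
The last factor lies in $[0,1]$, and is at least $1-(d_i+ay)^2/2\ge1-d_i^2-a^2y^2$. Multiply by $y^k$ and integrate over $y>0$, using $\int_0^\infty y^ke^{-y}dy=1$ and $\int_0^\infty y^{k+2}e^{-y}dy\le6$.
\end{proof}

\begin{claim}\label{cl:rest}
The probability $q_i=\prod_{j\ne i}(1-p_j)$ that all users other than $i$ are silent satisfies
\[
1-\lambda\eps\le e^{\lambda}q_i\le(1+2\eps_i)e^{\lambda\eps}.
\]
\end{claim}

\begin{proof}
We have $p_j\le\eps_j$ for every $j$. Indeed, if $\eps_j<1$ then $|d_j|<1$ and $s>2$, so $z_j>s/2$, and Chebyshev's inequality gives $p_j\le4a^2\le\eps_j$. Now, by Claim~\ref{cl:one} and $\sum_j\lambda_j\eps_j=\lambda\eps$,
\begin{align*}
e^\lambda q_i&\ge\prod_j(1+p_j)(1-p_j)\ge1-\sum_jp_j^2\ge1-\lambda\eps,\\
e^\lambda q_i&\le\exp\Bigl\{p_i+\sum_j(\lambda_j-p_j)\Bigr\}\le e^{\eps_i+\lambda\eps}\le(1+2\eps_i)e^{\lambda\eps},
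\end{align*}
where the last step uses $e^x\le1+2x$ on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By independence, $E[\by_i^k;A_i]=E[\by_i^k;\by_i>0]\,q_i$. Write this number as $\lambda_ie^{-\lambda}\rho_{i,k}$. Multiplying the two claims gives, for $k=0,1$,
\[
1-\eps_i-\lambda\eps\le\rho_{i,k}\le(1+2\eps_i)e^{\lambda\eps}.
\]
Thus $|\rho_{i,k}-1|\le(1+2\eps_i)e^{\lambda\eps}-1$, and so $\sum_iw_i|\rho_{i,k}-1|\le\eta$. Let $\bar\sigma=\sum_iw_i\sigma_i$. The events $A_i$ are disjoint, and $\bC-u=\sigma_ia\by_i$ on $A_i$. Summing over $i$, we obtain
\[
\Pr(U)=\lambda e^{-\lambda}(1+\delta_0),\qquad E[\bC-u;U]=\lambda e^{-\lambda}a\,(\bar\sigma+\delta_1),
\]
with $|\delta_0|\le\eta$ and $|\delta_1|\le\sigma_{\max}\eta$. The first equality is \eqref{eq:prob}. Dividing the second by the first gives
\[
E[\bC\mid U]-u-\bar\sigma a=a\,\frac{\delta_1-\bar\sigma\delta_0}{1+\delta_0},
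\]
which yields \eqref{eq:mean}. Finally, $(1+\lambda)\eps\to0$ implies $\eta\to0$.
\end{proof}

\section{Range of Validity}\label{sec:range}
In this section, we check the condition of Theorem~\ref{thm:main} for natural populations, and then show that neither the factor $1+o(1)$ nor the condition can be removed. Let $p=\sum_ip_i$ be the true mean number of users above the threshold, and let $\theta=1-p/\lambda$. By Claim~\ref{cl:one},
\begin{equation}\label{eq:theta}
0\le\theta\le\eps.
\end{equation}

\subsection{Regular Populations}\label{sec:pop}
At constant load, it is enough to control the strongest user.

\begin{claim}\label{cl:pop}
If $\lambda=\Theta(1)$, then $\eps=O\bigl(a^2(\log^2s+\log^2\Lambda_{\max})\bigr)$. Hence, $(1+\lambda)\eps\to0$ if in addition $\log\Lambda_{\max}=o(\sqrt{\log K})$.
\end{claim}

\begin{proof}
By \eqref{eq:d}, $d_i^2\le2a^2\log^2\Lambda_i+2a^2\log^2(s\sqrt{2\pi})$. Since $x\log^2x\le1$ on $(0,1]$, a user with $\Lambda_i\le1$ has $w_i\log^2\Lambda_i\le1/(K\lambda)$. Every other user has $\log^2\Lambda_i\le\log^2\Lambda_{\max}$. Therefore $\sum_iw_i\log^2\Lambda_i\le1/\lambda+\log^2\Lambda_{\max}$.
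\end{proof}

Call a sequence of populations and thresholds \emph{regular} if the $\mu_i$ and $\sigma_i$ are uniformly bounded, $\lambda=\Theta(1)$, and $\Lambda_{\max}\le(\log K)^{O(1)}$. Theorem~\ref{thm:main} applies to every regular sequence, with $\eps=O(a^2\log^2s)$. We give two examples, in both of which the threshold is chosen so that $\lambda=\Theta(1)$.

First, suppose the users form finitely many classes with fixed parameters, each holding at least a fraction $\alpha>0$ of the users. Then $\Lambda_{\max}\le\lambda/\alpha$, and the sequence is regular.

Second, draw the pairs $(\mu_i,\sigma_i)$ independently and uniformly from a fixed rectangle $[\mu_-,\mu_+]\times[\sigma_-,\sigma_+]$ with $\sigma_->0$, as in the simulations of \cite{KCG}. From $\lambda\le\Lambda_{\max}\le K\lambda$ and \eqref{eq:d} we get $s/2-o(1)\le\min_iz_i\le s+o(1)$, so $u=\Theta(s)$. For large $K$, every user then has $z_i\ge z_*=(u-\mu_+)/\sigma_+$. A user with $\mu_j\ge\mu_+-a$ and $\sigma_j\ge\sigma_+-a^2$ has $z_j\le z_*+O(a)$, hence $\Lambda_j=\Omega(\Lambda_{\max})$. The number of such users is binomial with mean $\Theta(Ka^3)$. By the Chernoff bound and the Borel--Cantelli lemma, almost surely it is at least half its mean for all large $K$. Thus $K\lambda=\Omega(Ka^3\Lambda_{\max})$, so $\Lambda_{\max}=O(s^3)$, and the sequence is almost surely regular.

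\subsection{The Poisson Factor}\label{sec:factor}
Since $u$ is typically of order $1/a_K$, a small relative error in $\Pr(U)$ can outweigh the term $o(a_K)$ in \eqref{eq:KCG}. The next proposition computes this effect.

\begin{proposition}\label{prop:factor}
For a regular sequence,
\begin{align}
C_{av}^{nu}(u)&=pe^{-p}\sum_{i=1}^Kw_i\bigl(u+\sigma_ia_K+o(a_K)\bigr)\label{eq:true}\\
&=\lambda e^{-\lambda}\sum_{i=1}^Kw_i\bigl(u+\sigma_ia_K+(\lambda-1)\theta u+o(a_K)\bigr).\label{eq:corr}
\end{align}
Hence, for such a sequence, \eqref{eq:KCG} holds exactly as printed if and only if $(\lambda-1)\theta u=o(a_K)$. This is the case when $\lambda=1$, and also when $p=1$. It is not the case for identical users with fixed parameters and any fixed load $\lambda\ne1$.
\end{proposition}

\begin{proof}
Regularity and \eqref{eq:d} give $\min_iz_i=s+o(1)$, so $u=O(1/a)$. Also, $p_{\max}\le\Lambda_{\max}/K=o(a^2)$ and $p\le\lambda=O(1)$. Hence $q_i=e^{-p+O(p_{\max})}$ uniformly in $i$, and
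\[
\Pr(U)=\sum_ip_iq_i=pe^{-p}\bigl(1+o(a^2)\bigr).
\]
Multiplying by the expression for $E[\bC\mid U]$ in Theorem~\ref{thm:main} gives \eqref{eq:true}. Next, $\theta^2=o(a^2)$ by \eqref{eq:theta} and Claim~\ref{cl:pop}, so
\[
pe^{-p}=\lambda e^{-\lambda}(1-\theta)e^{\lambda\theta}=\lambda e^{-\lambda}\bigl(1+(\lambda-1)\theta+o(a^2)\bigr),
\]
which gives \eqref{eq:corr}. The extra term vanishes if $\lambda=1$. If $p=1$, it equals $\lambda\theta^2u=o(a)$.

For identical $N(\mu,\sigma^2)$ users and fixed $\lambda$, we have $u\sim\sigma s$, and all $d_i$ equal $d=-a\log(\lambda s\sqrt{2\pi})$. Here $d\to0$ and $a=o(|d|)$. By \eqref{eq:key} and $t-t^2/2\le1-e^{-t}\le t$ for $t\ge0$,
\[
\theta=\int_0^\infty e^{-y}\bigl(1-e^{-(d+ay)^2/2}\bigr)dy=\frac{d^2}{2}+ad+a^2+O(d^4)\sim\frac{d^2}{2}.
\]
Thus $\theta u\sim\sigma a_K(\log\log K)^2/8$, which is not $o(a_K)$.
\end{proof}

\subsection{Necessity of the Condition}
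At bounded load, the condition $(1+\lambda)\eps\to0$ is just $\eps\to0$. We now show that this says precisely that $\Lambda_T$ is asymptotic to $Kp$, the true mean number of exceedances in $K$ slots.

\begin{proposition}\label{prop:nec}
We have $\eps\to0$ if and only if $Kp/\Lambda_T\to1$. If $\lambda\le1$, these conditions are also equivalent to $\Pr(U)\sim\lambda e^{-\lambda}$.
\end{proposition}

\begin{proof}
The function $e^{-t^2/2}$ is $1$-Lipschitz, so \eqref{eq:key} gives
\[
1-\frac{p_i}{\lambda_i}\ge1-e^{-d_i^2/2}-a\ge\frac13\min\{1,d_i^2\}-a\ge\frac{\eps_i}{3}-2a^2-a.
\]
Averaging with the weights $w_i$ and using \eqref{eq:theta}, we get $\theta\le\eps\le3\theta+6a^2+3a$. Since $Kp/\Lambda_T=1-\theta$, the first assertion follows.

Now let $\lambda\le1$. If $\eps\to0$, then $\Pr(U)\sim\lambda e^{-\lambda}$ by \eqref{eq:prob}. For the converse, $\Lambda_i\le K$ gives $z_i\ge b_K-s/2\to\infty$, so $p_{\max}\to0$. As $\Pr(U)\le pe^{-p+p_{\max}}$,
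\[
\frac{\Pr(U)}{\lambda e^{-\lambda}}\le(1-\theta)e^{\theta+o(1)}.
\]
The function $(1-\theta)e^\theta$ decreases strictly from $1$ on $[0,1]$. Hence, the left side can tend to $1$ only if $\theta\to0$.
\end{proof}

The condition can indeed fail, even with bounded parameters and $\lambda\to1$. Take all $\mu_i=0$, $\sigma_1=3$, $\sigma_j=1$ for $j\ge2$, and $u=3(b_K-s/2)\sim3s/2$. Then $\Lambda_1=K$, while the common value of $\Lambda_j$ for $j\ge2$ tends to $0$. Thus $\lambda\to1$, and \eqref{eq:KCG} predicts a capacity asymptotic to $u/e$. However, $z_1\to\infty$, so $p\le p_1+\sum_{j\ge2}\lambda_j\to0$. Claim~\ref{cl:one} then gives $C_{av}^{nu}(u)\le up+3a\lambda=o(u)$.

\section{Conclusion}\label{sec:conc}
We derived the asymptotic capacity formula for independent, heterogeneous Gaussian users from the identity \eqref{eq:key} and two bounds on a product. For bounded variances and load, both factors of the formula are asymptotically correct whenever its total exceedance rate is. The same identity shows when the Poisson factor is too coarse for an overall error of $o(a_K)$. For regular populations, using the true mean number of exceedances in that factor restores this precision.

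\end{document}
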